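# On Region Merging: Sharp Error Bounds with an Ideal Order, and Fast Segmentation without One

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen and Nock bounded the error of region merging on a grey-level image with $n$ independent pixels, $s$ true regions and noise scale $\sigma$. Their theorem assumes an ideal order of the tests, which depends on the unknown scene. For an ideal order that does not adapt to the noise, we give a predicate with error $O(\sigma\sqrt{s\ln(2s)/n})$ at fixed confidence. This is optimal among procedures that guarantee over-merging with high confidence. Our main result removes the order assumption. Given $s$, $\sigma$ and a square image, an almost linear time algorithm returns at most $s$ regions, not necessarily connected, with error $O(\sigma(\sqrt{s/n}+L/n)\sqrt{\ln(2\min(s,\ln n))})$. Here $L$ is the unknown length of the true contours. Nothing is assumed about contrasts, sizes or shapes, and the term in $L$ is unavoidable.

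## 1. Introduction

Grouping pixels into regions is among the oldest tasks in vision, and region merging is one of its simplest tools. A predicate decides whether two regions look alike, and an order decides which regions are compared. The difficulty is to turn these local decisions into a guarantee on the whole image.

Nielsen and Nock [1], building on [2], obtained such a guarantee when each pixel is a sum of $Q$ independent variables and there are $g$ grey-levels. Their main theorem states that, with probability $1-\delta$,

$$Err=O\left(g\sqrt{\frac{s\ln s}{nQ}\Big(\ln\frac n\delta+g\ln n\Big)}\right).\tag{1}$$

It requires all tests inside two true regions to precede any test between them, as does the journal version [3]. They point out that this order cannot be followed in practice, so (1) does not cover the algorithm they run.

We improve (1) in two steps. Under an ideal order chosen independently of the noise, Theorem 1 replaces the logarithmic factors under the root by $\ln(2s^2/\delta)$. At fixed $\delta$ this gains a factor $\sqrt{g\ln n}$. Theorem 2, our main result, needs no ideal order. Suppose for instance that the image is square and each true region has perimeter $O(\sqrt{\text{area}})$, so that $L=O(\sqrt{sn})$. Given $s$, our algorithm returns at most $s$ regions with

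$$Err=O\left(g\sqrt{\frac{s}{nQ}\ln\frac{\min(s,\ln n)}{\delta}}\right).$$

These regions may be disconnected, as in the treatment of occlusions in [1], and over-merging is no longer promised.

The closest guarantees without an ideal order that we know come from denoising. Fan and Guan [4] obtain mean squared error $O(\sigma^2L\ln n/n)$ for arbitrary shapes. For $L\asymp\sqrt n$ and bounded $s$, this implies a mean absolute error of about $n^{-1/4}$, where we obtain $n^{-1/2}$. Madrid Padilla, Yu and Rinaldo [5] merge the leaves of a dyadic tree to recover unions of rectangles, under contrast and size conditions. Zhang [6] proves pointwise bounds for total variation denoising on rectangular partitions with Gaussian noise. For bounded aspect ratios, they average to $\sigma\sqrt{s/n}$ times a power of $\ln n$. Theorem 2 allows all shapes, and its extra factor stays bounded when $s$ does.

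Section 2 recalls the model. Section 3 treats ideal orders. Section 4 presents the algorithm and proves the main theorem. Section 5 gives lower bounds.

## 2. Image Generation Model

Each pixel value $Y(x)$ is a sum of $Q$ random variables in $[0,g/Q]$, and all these variables are independent. This is the model of [1], with the range used in its concentration bound made explicit. Write $\theta=\mathbb EY$, $\varepsilon=Y-\theta$ and $\sigma=g/(2\sqrt Q)$. Hoeffding's lemma gives

$$\mathbb E e^{\langle a,\varepsilon\rangle}\le e^{\sigma^2\|a\|_2^2/2}\qquad(a\in\mathbb R^n).\tag{2}$$

The *true regions* are the maximal 4-connected sets on which $\theta$ is constant. There are $s$ of them, and $L$ is the number of adjacent pixel pairs lying in different true regions. A *segmentation* $\mathcal S$ is a partition of the pixels. It is an *over-merging* if it divides no true region.

We write $\bar Y_R$ for the average of $Y$ on $R$, and $\Pi_{\mathcal S}$ for averaging over the regions of $\mathcal S$. Norms are not normalized. The error of [1] is

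$$Err(\mathcal S)=\|\theta-\Pi_{\mathcal S}\theta\|_1/n.$$

Since $\Pi_{\mathcal S}$ contracts $\ell_1$, any image $F$ that is constant on the regions of $\mathcal S$ satisfies

$$n\,Err(\mathcal S)\le2\|F-\theta\|_1.\tag{3}$$

The symbol $\lesssim$ hides absolute constants, and $c$ denotes a positive absolute constant.

## 3. Merging Predicate

An *order* lists all adjacent pixel pairs. Starting from single pixels, we scan the list and test the two regions containing the current pair, if they differ. The order is *ideal* if:

1. a pair joining two true regions comes after all pairs inside either of them;
2. inside each true region, the order is fixed before the image is drawn.

Only the first condition is written in [1], but its over-merging guarantee fails for arbitrary noise-dependent orders. Take one large true region, $Q=1$, and pixels that are dark or bright with equal probability. The predicate of [1] then accepts every test involving a single pixel. An order can therefore grow two combs with spines on the two middle columns, and add bright neighbors to one and dark neighbors to the other. All tests between the spines then fail, and the two halves are never joined.

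Our predicate merges $R$ and $R'$ when

$$|\bar Y_R-\bar Y_{R'}|\le b(t):=2\sigma\sqrt{\frac1t\ln\frac{2n^2}{\delta t^2}},\qquad t=\min(|R|,|R'|).$$

We call $t$ the *weight* of the merge. Thresholds of this shape are familiar in multiscale testing [7].

**Theorem 1.** *Let $0<\delta<1$. For every scene and every ideal order, with probability at least $1-\delta$ the output is an over-merging and*

$$Err\le6g\sqrt{\frac{s\ln(2s^2/\delta)}{nQ}}.$$

We use a form of the folklore "smaller half" argument.

**Lemma 1.** *In any sequence of merges, the $j$-th largest weight is at most $n/(j+1)$.*

**Proof:** By induction, a region of size $a\ge t$ was built with at most $a/t-1$ merges of weight at least $t$. Sum over the final regions. □

**Proof of Theorem 1:** Consider the merges that would occur inside true regions if every test were accepted. They involve deterministic sets. By (2), one of weight $t$ violates the predicate with probability at most $2e^{-tb(t)^2/(4\sigma^2)}=\delta t^2/n^2$. By Lemma 1 these probabilities sum to at most $\delta\sum_{i\ge2}i^{-2}<2\delta/3$. If there is no violation, each true region is assembled before it is tested against another, so the output $\mathcal S$ is an over-merging.

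The error is zero if $s=1$, so let $s\ge2$ and $\lambda=\ln(2s^2/\delta)$. Let $u$ be $Y$ averaged over the true regions. At most $s-1$ merges lead from the true regions to $\mathcal S$. Each changes the averaged image, in $\ell_1$, by

$$\frac{2|R||R'|}{|R|+|R'|}\,|\bar Y_R-\bar Y_{R'}|\le2t\,b(t).$$

The function $t\,b(t)$ increases on $(0,n/2]$, so Lemma 1 gives

$$\|u-\Pi_{\mathcal S}u\|_1\le4\sigma\sum_{i=2}^s\sqrt{\frac ni\ln\frac{2i^2}\delta}\le8\sigma\sqrt{sn\lambda}.$$

Next, $\|u-\theta\|_1$ is the maximum of $2^s$ linear forms in $\varepsilon$ with coefficients $\pm1$. By (2), it is at most $\sigma\sqrt{2sn\lambda}$ with probability at least $1-\delta/3$. Finally,

$$n\,Err\le\|u-\Pi_{\mathcal S}u\|_1+2\|u-\theta\|_1\le11\sigma\sqrt{sn\lambda}.\qquad\square$$

## 4. Algorithm and Analysis

Let the image be $[0,N]^2$, where $N\ge2$ is a power of two and $n=N^2$. Pixels are unit squares. For a dyadic square $B$ of side $w$, the concentric square of side $aw$ is denoted $aB$.

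The algorithm receives $Y$, $\sigma$, a number of regions $k$ and a threshold $K$. It has three steps.

**Prune.** For a dyadic square $B$ of side at least 2, with children $B'$, set

$$z_B^2=\sigma^{-2}\sum_{B'}|B'|(\bar Y_{B'}-\bar Y_B)^2,\qquad V(B)=\max\Big\{0,\ z_B^2\mathbf 1[z_B>K]-40+\sum_{B'}V(B')\Big\}.$$

Set $V=0$ on pixels. A square is *split* if $V$ is positive on it and on all its ancestors. The maximal dyadic squares that are not split are the *blocks*.

**Link.** A block $B$ of side $w<N$ has four *probes*, the horizontal and vertical translates of its parent by $\pm6w$. If some probe lies in a block $B'$ with $|\bar Y_B-\bar Y_{B'}|\le16K\sigma/w$, link $B$ to one such $B'$. A block with no outgoing link is a *root*. Each link at least doubles the side, so every chain of links ends at a root. Let $\hat\theta(x)$ be the average of $Y$ on the root reached from the block of $x$.

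**Sort.** Find an image $F$ with at most $k$ values that minimizes $\|\hat\theta-F\|_1$, and output the sets on which $F$ is constant.

The first step adapts dyadic CART [8], with a constant penalty per node in the spirit of [9]. The second is related to pyramid linking [10]. Both take $O(n)$ operations. The third is the one-dimensional $k$-median problem. It can be solved exactly in $O(n\log n+kn)$ operations, and also in $n^{1+o(1)}$ operations uniformly in $k$ [11].

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $k\ge s$, $0<\delta\le1/2$, $m=\min(k,\ln n)$ and $K=C_0\sqrt{\ln(m/\delta)}$. The algorithm returns at most $k$ regions, not necessarily connected, and*

$$Err\le\frac2n\|F-\theta\|_1\le C\frac g{\sqrt Q}\sqrt{\ln\frac m\delta}\left(\sqrt{\frac sn}+\frac Ln\right).$$

*The last inequality holds with probability at least $1-\delta$, and also in expectation.*

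Other images of bounded aspect ratio can be padded with black pixels, with the last step applied to the original pixels only. This adds at most one region and $O(\sqrt n)$ to $L$, so only the constants change.

We now prove Theorem 2. Rescale so that $\sigma=1$, assume $K^2\ge80$, and put $\Lambda=L+\sqrt{sn}$. Block averages alone can lose about $\Lambda$ in $\ell_1$ at each of the $\log_2N$ scales. We show that linking removes this loss, apart from rare false decisions, and that sorting pays for those only $k^2$ times at most.

### 4.1. Contours

The true contours and the frame form a plane graph with $s$ bounded faces. Every vertex has degree at least two, so each component contains a cycle and there are at most $s$ components. Let $D$ be the largest power of two not exceeding $\min(N/2,N/\sqrt s)$. Add the grid of spacing $D$, and join each component to it by a lattice segment of length at most $D$. The result is a connected set $\Gamma$ of length $\lesssim\Lambda$.

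A dyadic square of the image is *pure* if its interior misses $\Gamma$. Pixels are pure, and $\theta$ is constant on pure squares. The maximal pure squares are the *Whitney squares*, and $d(x)$ is the side of the one containing $x$. Being connected, $\Gamma$ meets $\lesssim\Lambda/w$ dyadic squares of side $w\le N$. Hence

$$\#\{\text{impure or Whitney squares of side }w\}\lesssim\Lambda/w.\tag{4}$$

We use one geometric result, Jones's traveling salesman theorem [12]. For a dyadic square $B$ of the plane, with side $w_B$, let $\beta_Bw_B$ be the width of the thinnest strip containing $\Gamma\cap3B$. For every compact connected planar set $\Gamma$,

$$\sum_B\beta_B^2w_B\lesssim\operatorname{length}(\Gamma).\tag{5}$$

### 4.2. Pruning

Let $\tilde\theta$ be $Y$ averaged over the blocks. The index $w$ ranges over $1,2,4,\dots,N$.

**Lemma 2.** *There are a random variable $\omega\ge0$ with $\mathbb E\omega\lesssim e^{-cK^2}\Lambda$ and images $r_w\ge0$ such that, writing $r_{\ge t}=\sum_{w\ge t}r_w$:*

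*(a) $|\operatorname{supp}r_w|\le\omega w$ and $\|r_w\|_2^2\le4\omega/w$, so that $\|r_{\ge t}\|_2^2\lesssim\omega/t$;*

*(b) $|\tilde\theta-\theta|\le3K/t+r_{\ge t}$ on every pure square of side $t$;*

*(c) at most $2\omega/w$ pure squares of side $w$ are split.*

**Proof:** A *tree at $B$* is a possibly empty family of dyadic subsquares of side at least 2, closed under taking ancestors within $B$. Then $V(B)$ is the largest sum of the gains $z^2\mathbf 1[z>K]-40$ over such a tree.

*Missed squares.* Call $B$ *missed* if it is impure, lies in a block, and has $z_B>K$. Let $M_w$ be the sum of $z_B^2$ over missed squares of side $w$. There are at most $M_w/K^2$ of them. Together with their ancestors within their blocks, they form trees of total gain at most zero. Count the lowest $j=\lfloor K^2/80\rfloor$ levels of these trees by the missed squares, and the other levels by (4). This gives

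$$M_w\le40\big(jM_w/K^2+O(2^{-j}\Lambda/w)\big),$$

so $wM_w\lesssim2^{-j}\Lambda$.

*Noise in Whitney squares.* Let $T$ be a tree at a Whitney square $P$. Let $\Pi_T$ restrict an image to $P$ and average it over the $3|T|+1$ squares obtained by splitting the members of $T$. Then

$$\|\Pi_T\varepsilon\|_2^2=|P|\bar\varepsilon_P^2+\sum_{B\in T}z_B^2.$$

Let $X_P$ be the largest such value over the trees for which it exceeds $\max(K^2,40|T|)$, or zero if there is no such tree. For an independent standard Gaussian vector $G$, (2) gives

$$\mathbb Ee^{\|\Pi_T\varepsilon\|_2^2/4}=\mathbb Ee^{\langle\Pi_TG,\varepsilon\rangle/\sqrt2}\le2^{(3|T|+1)/2}.$$

There are at most $16^i$ trees of size $i$. So for $v\ge K^2$,

$$\Pr(X_P>v)\le\sum_{i\ge0}16^i2^{(3i+1)/2}e^{-v/8-5i}\le3e^{-v/8}.$$

Since $X_P$ is zero or exceeds $K^2$, we get $\mathbb EX_P\le\mathbb EX_P^2\lesssim e^{-K^2/10}$.

Let $S_w$ be the sum of $X_P$ over Whitney squares of side $w$. The terms are independent, so by (4) the mean and variance of $S_w$ are both $\lesssim e^{-K^2/10}\Lambda/w$. As $N\le\Lambda$,

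$$\mathbb E\max_wwS_w\le\max_ww\,\mathbb ES_w+\Big(\sum_ww^2\operatorname{Var}S_w\Big)^{1/2}\lesssim e^{-K^2/20}\Lambda.$$

We set $\omega=\max_ww(M_w+S_w)$.

*The three claims.* Let $T_P$ be the family of split squares in $P$. If it is nonempty, its gain is $V(P)>0$, so $\|\Pi_{T_P}\varepsilon\|_2^2>\max(K^2,40|T_P|)$. In all cases $|T_P|\le X_P$. Summing over Whitney squares of side at least $w$ proves (c).

Define $r_w=2z_B/w$ on each missed square $B$ of side $w$. Define $r_w=|\Pi_{T_P}\varepsilon|$ on each Whitney square $P$ of side $w$ with $\|\Pi_{T_P}\varepsilon\|_2>K$. Set $r_w=0$ elsewhere. At most $M_w+S_w$ squares are used, and $\|r_w\|_2^2\le4M_w+S_w$. This proves (a).

For (b), let $x$ lie in the Whitney square $P$ of side $d\ge t$. If $P$ is split, then $|\tilde\theta-\theta|=r_d$ on $P$. Otherwise $P$ lies in a block $B_0$, and telescoping the averages gives

$$|\tilde\theta(x)-\theta(x)|\le|\bar\varepsilon_P|+\sum_{P\subsetneq B\subseteq B_0}\frac{2z_B}{w_B}.$$

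The first term is at most $K/d+r_d(x)$. The terms with $z_B\le K$ sum to at most $2K/d$. Every other term equals $r_{w_B}(x)$. □

Call a nonnegative image *sparse* if it is at most $\sum_wq_w$, where $q_w\ge0$,

$$|\operatorname{supp}q_w|\lesssim\omega w\quad\text{and}\quad\|q_w\|_2^2\lesssim K^2\omega/w.$$

The image $r_{\ge1}$ is sparse, and so is the sum of a bounded number of sparse images.

### 4.3. Replacing the Scene by a Block Image

For a block $B$ of side $w$, let $\ell_B$ be the length of $\Gamma$ in its interior, so that $\sum_B\ell_B\lesssim\Lambda$. Call $B$ *clean* if $\ell_B<w/4$, and *cluttered* otherwise. A row or column of $B$ is *cut* if $\Gamma$ passes between two of its pixels. At most $\ell_B$ rows and columns are cut.

In a clean block, every uncut row crosses every uncut column, so they all carry one value of $\theta$. Call it $f_B$. The interior of $\frac12B$ misses $\Gamma$, because a path from there to the frame has length at least $w/4$ inside $B$. It also meets an uncut row, so $\theta=f_B$ there. Thus $B$ contains a pure square of side at least $w/4$ on which $\theta=f_B$. (For $w\le4$, take $B$ itself.)

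For a cluttered block put $f_B=\bar Y_B$. Let $f$ be the image equal to $f_B$ on each block, and set

$$\rho_B=\big(|\bar Y_B-f_B|-13K/w\big)_+,\qquad\rho=\sum_B\rho_B\mathbf 1_{13B}.$$

If $\rho_B>0$, then $B$ is clean, and Lemma 2(b) gives $r_{\ge w/4}\ge K/w+\rho_B$ on at least $w^2/16$ pixels of $B$. By Lemma 2(a),

$$\sum_{B\text{ of side }w,\ \rho_B>0}(1+w^2\rho_B^2)\lesssim\omega/w.\tag{6}$$

The squares $13B$ of a given side have bounded overlap, so $\rho$ is sparse.

**Lemma 3.** *We have $|f-\theta|\le e_1+2\rho+2r_{\ge1}$, where $e_1\ge0$ and $\|e_1\|_1\lesssim K\Lambda$.*

**Proof:** On pure blocks $f=\theta$. On an impure block of side $w$ we have $d(x)\le w/2$, so Lemma 2(b) gives $|f-\theta|\le10K/d+\rho+r_{\ge1}$. We may therefore take $e_1=|f-\theta|\,\mathbf 1[\,|f-\theta|\le20K/d\,]$.

Fix an impure block $B$. The plane graph $(\Gamma\cap B)\cup\partial B$ is connected, so each of its bounded faces $U$ has a connected boundary, of length $p_U$ say. On $U$, the function $|f-\theta|$ is a constant $h$. Suppose $h>0$ and put $t=20K/h$.

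A pixel of $U$ with $d(x)\le t$ lies within distance $3t$ of $\partial U$, since the parent of its Whitney square meets $\Gamma$. These pixels have area $\lesssim\min(tp_U+t^2,p_U^2)\lesssim tp_U$. Hence $U$ contributes $\lesssim Kp_U$ to $\|e_1\|_1$.

It remains to sum $p_U$ over faces with $h>0$. Interior edges contribute at most $2\ell_B$. If $B$ is cluttered, edges of $\partial B$ contribute at most $4w\le16\ell_B$. If $B$ is clean, each such edge ends a cut row or column, so they contribute at most $2\ell_B$. Sum over the blocks. □

### 4.4. Linking

If a block $B$ of side $w$ is linked to $B'$, put $\Delta_B=|f_B-f_{B'}|$. Call the link *small* if $\Delta_B\le72K/w$. The linking test gives $\Delta_B\le36K/w+\rho_B+\rho_{B'}$. Therefore

$$\Delta_B\le2(\rho_B+\rho_{B'})\quad\text{for every link that is not small.}\tag{7}$$

**Lemma 4.** *The sum of $w_B^2\Delta_B$ over small links is $\lesssim K\Lambda$.*

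**Proof:** By symmetry, consider horizontal links. A *run* is a maximal interval of an image row on which $f$ is constant. A jump of $f$ along a row is either a jump of $\theta$, or is at an end of a block row on which $f\not\equiv\theta$. A block $B$ has at most $4\ell_B$ such rows, whether clean or cluttered. So there are $\lesssim\Lambda$ runs in all.

For each small link with $\Delta_B>0$, charge $w\Delta_B$ to each of the $w$ rows of $B$. In such a row, $B$ lies in a run $J$, and its translate by $6w$ towards the probe lies in another run $J'$. Both runs have length at least $w$, so their distance is at most $6\min(|J|,|J'|)$. A run $J$ has at most 14 runs of at least its own length within distance $6|J|$ in its row. Hence $\lesssim\Lambda$ pairs $(J,J')$ occur.

Fix one pair, and let $\Delta$ be the absolute difference of its two values. For each $w$, at most six blocks charge this pair, since they lie within $6w$ of the end of $J$ facing $J'$. Only dyadic $w\le72K/\Delta$ occur. The total charge to the pair is at most $\sum_w6w\Delta\lesssim K$. □

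**Lemma 5.** *The roots are covered by two families of blocks. The sides in the first sum to $\lesssim\Lambda$. The second has $\lesssim\omega/w$ members of each side $w$.*

**Proof:** Let $B$ be a block of side $w$ with parent $B^+$. Call $B$ *bent* if $\Gamma\cap8B^+$ lies in no strip of width $w/10$.

The first family consists of the cluttered blocks, the bent blocks, and the whole image if it is a block. Cluttered blocks satisfy $w\le4\ell_B$. If $B$ is bent, the dyadic square $A\supset B$ of side $8w$ has $8B^+\subset3A$, so $\beta_A\ge1/80$. Each $A$ arises from at most 64 blocks. The first bound follows from (5).

The second family consists of the blocks for which one of the following holds:

- $\rho_B>0$;
- $B^+$ or some probe is both pure and split;
- $r_{\ge2w}>K/w$ throughout some probe.

Each square is the parent or a probe of boundedly many blocks. The second bound follows from (6), Lemma 2(c) and Lemma 2(a), respectively.

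Now let $B$ belong to neither family. We show that it is linked. Take a closed strip of width $w/10$ containing $\Gamma\cap8B^+$. By symmetry, assume its unit normal $\nu$ has $|\nu_1|\ge|\nu_2|$. The parent $B^+$ is split, hence impure, so it meets the strip.

On $B^+$, the function $\langle x,\nu\rangle$ varies by at most $4w|\nu_1|$. A horizontal translation by $6w$ changes it by $6w|\nu_1|$. Since $2w|\nu_1|>w/10$, the two horizontal probes lie strictly on opposite sides of the strip. Both lie in $8B^+$.

The interior of $\frac12B$ contains a point outside the strip. The part of $8B^+$ on that side of the strip is convex and misses $\Gamma$, which includes the frame. So this part lies in the image, and $\theta=f_B$ on it. It contains one of the two probes. This probe is pure, hence not split, so it lies in a block $B'$. Applying Lemma 2(b) at a pixel of the probe where $r_{\ge2w}\le K/w$ gives

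$$|\bar Y_B-\bar Y_{B'}|\le\frac{13K}w+\frac{3K}{2w}+\frac Kw\le\frac{16K}w.$$

So $B$ is not a root. □

### 4.5. Sorting

**Lemma 6.** *If $|\hat\theta-\theta|\le e+r$ with $e\ge0$ and $r$ sparse, then*

$$\|F-\theta\|_1\lesssim\|e\|_1+\min(k^2,\ln n)\,K\omega.$$

**Proof:** Put $u=|\hat\theta-\theta|$ and $H=|F-\theta|$. Since $\theta$ takes at most $k$ values, $\|\hat\theta-F\|_1\le\|u\|_1$, and so $\|H\|_1\le2\|u\|_1$. Write $r\le\sum_wq_w$ as in the definition of sparsity. Cauchy–Schwarz gives $\|q_w\|_1\lesssim K\omega$, which proves the bound with $\ln n$.

For the bound with $k^2$, fix $\Delta>0$. The $q_w$ with $w\le K/\Delta$ have total support $\lesssim K\omega/\Delta$. The sum of the others has squared $\ell_2$ norm $\lesssim K\omega\Delta$. By Chebyshev's inequality,

$$\Delta\,|\{r>\Delta\}|\lesssim K\omega.\tag{8}$$

The function $|\hat\theta-F|-u$ has nonpositive sum. It is at least $-H$ everywhere, and at least $H-2u\ge H/2$ where $H\ge4u$. Therefore

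$$\|H\|_1\le3\sum_{H<4u}H\le24\|e\|_1+3\sum_{H<8r}H.$$

The image $H$ takes at most $k^2$ values. By (8), each value contributes $\lesssim K\omega$ to the last sum. □

**Proof of Theorem 2:** Follow the links $B_0\to B_1\to\dots$ from the block of a pixel $x$ to its root. Each point of $B_i$ is within $6w_{B_i}$ of $B_{i+1}$, and the sides at least double. Hence $x\in13B_i$ for every $i$. Telescoping $f$ along the chain and using (7),

$$|\hat\theta-\theta|\le|f-\theta|+\sum_{\text{small links}}\Delta_B\mathbf 1_{13B}+\sum_{\text{roots}}\frac{13K}{w_B}\mathbf 1_{13B}+4\rho.$$

By Lemmas 3, 4 and 5, the image $e_1$, the small links and the roots of the first family have total $\ell_1$ norm $\lesssim K\Lambda$. The roots of the second family contribute a sparse image, as do $\rho$ and $r_{\ge1}$. Lemma 6 now gives

$$\|F-\theta\|_1\lesssim K(\Lambda+m^2\omega).$$

For $C_0$ large enough, Lemma 2 gives $\mathbb E(m^2\omega)\le\delta\Lambda$. This proves the bound in expectation, and Markov's inequality proves it with probability $1-\delta$. Restore $\sigma$ and apply (3). □

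The remaining logarithm disappears when the regions are evenly spread over the image.

**Corollary 1.** *Cut the image into $h^2$ equal dyadic tiles of side at least 2. Suppose each tile, viewed as an image, has at most $\kappa$ true regions. Given $h$, $\kappa$, $\sigma$ and $k\ge s$, one can find at most $k$ regions in $n^{1+o(1)}$ operations with*

$$\mathbb E\,Err\lesssim\sigma\sqrt{\ln(2\kappa)}\left(\sqrt{\kappa h^2/n}+L/n\right).$$

**Proof:** Run the algorithm on each tile with $\kappa$ regions and $\delta=1/2$, and add the expected $\ell_1$ errors. Then apply the sorting step, with $k$ values, to the assembled image. This at most doubles its $\ell_1$ distance to $\theta$. □

For $\kappa=O(1)$, $h^2=O(s)$ and $L=O(\sqrt{sn})$, the bound is $O(g\sqrt{s/(nQ)})$. This is (1) with all its logarithmic factors removed.

## 5. Lower Bounds

Here a procedure is any rule, possibly randomized, that maps the image to a segmentation.

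**Theorem 3.**

*(a) Let $2\le s\le n$, $\delta\le2^{-10}$ and $s\ln(s/\delta)\le nQ$. There are a fixed order and a family of scenes with at most $s$ regions, for all of which that order is ideal, with the following property. Any procedure that returns an over-merging with probability at least $1-\delta$ on each of these scenes has, on one of them and with probability at least $1/5$,*

$$Err\ge c\,g\sqrt{s\ln(s/\delta)/(nQ)}.$$

*(b) Let $h\le N/4$ be a power of two, and let $k\le hN/8$. Any procedure that returns at most $k$ regions has, on some two-region scene with $L\le6hN$ and with probability at least $1/4$,*

$$Err\ge c\,\frac g{\sqrt Q}\cdot\frac{hN}n.$$

**Proof:** In both parts, each of the $Q$ variables of a pixel equals $g/Q$ with some probability $p$, and zero otherwise.

(a) Let $h=\lfloor s/2\rfloor$. Cut a Hamiltonian path of the grid into $h$ cells of two consecutive halves, each half having between $n/(4h)$ and $n/h$ pixels. List first the pairs inside halves, then the other pairs inside cells, then the rest. Put

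$$A=\frac h{32\delta},\qquad\gamma=\frac14\sqrt{\frac{h\ln(A/8)}{nQ}}\le\frac14.$$

Draw independent fair bits $\xi_i$. Give the halves of cell $i$ the parameters $p_i$ and $p_i+\gamma\xi_i$, where $p_i\in[1/4,1/2]$ and all the numbers $p_i,p_i+\gamma$ are distinct. The order is ideal for every $\xi$.

Let $Z_i$ be the likelihood ratio of $\xi_i=1$ to $\xi_i=0$. Then $\mathbb E(Z_i\mid\xi_i=1)\le e^{6\gamma^2Qn/h}\le A/8$. Call cell $i$ *doubtful* if $Z_i\le A$. By Markov's inequality, on average at least $7h/16$ cells are doubtful and have $\xi_i=1$.

Given the image, the bits are independent, and a doubtful cell has $\xi_i=0$ with probability at least $1/(2A)=16\delta/h$. If the output divides $X$ doubtful cells, over-merging thus fails with conditional probability at least $1-(1-16\delta/h)^X\ge8\delta X/h$. Hence $\mathbb EX\le h/8$.

So on average at least $5h/16$ cells have $\xi_i=1$ and are undivided. With probability at least $1/5$, there are at least $h/8$ such cells. Each adds at least $g\gamma/(4h)$ to $Err$. Since $\ln(A/8)\gtrsim\ln(s/\delta)$, some value of $\xi$ gives the claim.

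(b) Cut the image into $h$ equal horizontal bands, and mark the second row of each. Color the stripes above, between and below the marked rows alternately 0 and 1. Recolor the first column 0 and the last column 1. Give independent fair colors to the other $h(N-2)$ pixels of the marked rows, which we call *free*. Each free pixel touches a stripe of either color. So both color classes are connected, and $L\le6hN$.

Give the two colors the parameters $1/2$ and $1/2+\gamma$, with $\gamma=1/(4\sqrt Q)$. The two pixel laws have $\chi^2$ divergence $(1+4\gamma^2)^Q-1<1$, hence total variation distance at most $1/2$. We may therefore draw each free pixel, with probability $1/2$, from a law that does not depend on its color. The colors of the pixels so drawn are fair and independent of the output.

With probability at least $1/2$ there are at least $hN/4$ such pixels. They then contain at least $(hN/4-k)/2\ge hN/16$ disjoint pairs, each inside one output region. With conditional probability at least $1/2$, at least half of these pairs carry both colors. Each of those adds at least $g\gamma/n$ to $Err$. Some coloring therefore gives the claim. □

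Part (a) shows that Theorem 1 is optimal up to a constant in the stated range. For part (b), take $k=s\ge2$ and $\sqrt s\le h\le N/8$. Over scenes with at most $s$ regions and $L\le6hN$, Theorem 2 is then optimal up to the factor $\sqrt{\ln(m/\delta)}$. At fixed confidence, this factor is bounded for bounded $s$ and is always $O(\sqrt{\ln\ln n})$. The scenes in (b) have at most four true regions in each of the $h^2$ tiles, so Corollary 1 with $\kappa=4$ is optimal up to a constant in the same range. We do not know whether the factor in Theorem 2 can be removed for all scenes.

## References

[1] F. Nielsen and R. Nock, "On region merging: the statistical soundness of fast sorting, with applications," in *Proc. IEEE CVPR*, 2003.

[2] R. Nock, "Fast and reliable color region merging inspired by decision tree pruning," in *Proc. IEEE CVPR*, 2001, pp. 271–276.

[3] R. Nock and F. Nielsen, "Statistical region merging," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 26, 2004.

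[4] Z. Fan and L. Guan, "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *Annals of Statistics*, vol. 46, 2018.

[5] O. H. Madrid Padilla, Y. Yu and A. Rinaldo, "Lattice partition recovery with dyadic CART," arXiv:2105.13504, 2021.

[6] T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270, 2026.

[7] L. Dümbgen and V. Spokoiny, "Multiscale testing of qualitative hypotheses," *Annals of Statistics*, vol. 29, 2001.

[8] D. L. Donoho, "CART and best-ortho-basis: a connection," *Annals of Statistics*, vol. 25, 1997.

[9] L. Birgé and P. Massart, "Gaussian model selection," *J. European Mathematical Society*, vol. 3, 2001.

[10] P. J. Burt, T.-H. Hong and A. Rosenfeld, "Segmentation and estimation of image region properties through cooperative hierarchical computation," *IEEE Trans. on Systems, Man, and Cybernetics*, vol. 11, 1981.

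[11] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider and M. Song, "Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D," arXiv:1701.07204, 2017.

[12] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, vol. 102, pp. 1–15, 1990.
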